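# A Square-Root-Logarithmic Law for Uncapacitated Lot Sizing over Alternative Multi-Stage Facilities with Stationary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uncapacitated planning problem for one product whose demands over $T$ periods can be met by $J$ alternative facilities, each with its own multi-stage production structure. Echelon holding costs are linear and nonnegative, and there are no lead times or backlogs. For stationary costs, we prove that the worst-case ratio between the optimum and the Lagrangean bound obtained by decomposing by facility is $\Theta(\min\{J,\sqrt{\log T}\})$. For the same costs, we give a deterministic polynomial-time $O(\sqrt{\log T})$-approximation algorithm when the facilities have arbitrary bills of material and share no operations. We then show that the exponent $1/2$ is optimal, even for serial lines, unless NP has quasi-polynomial algorithms. If each cost coefficient may vary over time by a factor $\kappa$, the worst-case ratio over all $J$ is $\Theta(\min\{\log T,\ \sqrt{\log T}+\log\kappa\})$.

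## 1. Introduction

Manufacturers of electronics and semiconductors can often make a product in several plants. The plants differ in where setups are expensive and where work in process is cheap to hold. One plant may suit a dense burst of orders and another a thin stream. A product manager must therefore divide the orders among the plants and size the lots at every stage together.

Wu and Golbasi (1998) modeled facility selection as a multicommodity flow problem, in which each facility is a subnetwork that may be replaced by a multi-stage model. Their method rests on the uncapacitated single-product subproblem. They asked whether this subproblem is tractable, and remarked that it has no evident decomposition into single-facility problems. For single-stage facilities they proposed a shortest path algorithm. The journal version (Wu and Golbasi 2004) shows that this algorithm can fail, and that the subproblem is NP-hard under general costs. Two questions remain for the multi-stage facilities that the model was designed to admit. How much is lost by decomposing by facility, and how good a plan can be found efficiently?

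Much is known when there is no choice of facility. One serial line can be planned in polynomial time (Zangwill 1969), and one assembly system has a 2-approximation (Levi, Roundy and Shmoys 2006). When there is a choice, the only general guarantee we know is the factor $1+\ln T$ that comes from treating orders as elements to be covered (cf. Chvátal 1979, Hochbaum 1982). For the uncapacitated model of Section 2, this paper goes beyond that guarantee in three ways.

1. **The duality gap.** With stationary costs, the worst-case gap of decomposition by facility is $\Theta(\min\{J,\sqrt{\log T}\})$, and two-stage lines attain it. For the natural covering bound, the estimate $O(\sqrt{\log T})$ also holds when routes share operations.
2. **An algorithm.** With stationary costs and facilities that share no operations, a plan within $O(\sqrt{\log T})$ of optimal can be found in polynomial time. The factor does not depend on the number of facilities, the bills of material, or the sizes of costs and demands.
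3. **A nearly matching limit.** No polynomial algorithm achieves $(\log T)^{1/2-\varepsilon}$ for stationary serial lines, unless NP has quasi-polynomial algorithms.

In method, the closest work is that of Nagarajan and Shi (2016) and Bosman and Olver (2020). They obtain sublogarithmic guarantees for submodular joint replenishment and inventory routing. From the former we take the use of coarse time grids under linear holding costs, and the latter also combine sampling with shifts in time. Neither model has a choice of facility. Our main new observation is that a fractional solution sorts the orders into only $2^{O(\sqrt{\log T})}$ types, and that orders of one type can borrow each other's schedules. Other borrowed tools are credited where they are used.

## 2. A Model with Alternative Multi-Stage Facilities

The horizon has $T\ge2$ periods with demands $d_t\ge0$. A period with $d_t>0$ is an *order*, and $N\neq\emptyset$ is the set of orders. There are no capacities, lead times, backlogs or initial stocks. Data are rational, and $\log$ denotes the logarithm to base 2.

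Production consists of *operations*. Setting up operation $v$ in period $s$ costs $K_{vs}>0$. A *route* is a finite rooted tree of *steps*. Each step is labelled with an operation and feeds its parent, and the root yields the end product. Per unit of end product, step $p$ has production cost $c_{ps}\ge0$ and echelon holding cost $h_{ps}\ge0$ in period $s$.

A *schedule* for order $t$ chooses a route and a period $s_p\in\{1,\dots,t\}$ for each step, with no step later than the step it feeds. We call $t-s_p$ the *lag* of the step. The schedule needs a setup of the operation of $p$ in period $s_p$, and its *unit cost* is

$$\sum_p\Big(c_{p,s_p}+\sum_{u=s_p}^{t-1}h_{pu}\Big).$$

A *plan* for $S\subseteq N$ gives a schedule to each order in $S$. It pays once for each setup needed, and pays $d_t$ times the unit cost for each $t\in S$. Let $f(S)$ be the least cost of such a plan. The problem is to find a plan for $N$ of cost $z^*=f(N)$. Splitting orders would not help, since once the setups are fixed all units of an order can follow a cheapest schedule.

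We distinguish three settings, each a special case of the one before.

- A **supply network** is any finite family of routes. Routes may share operations, so each component may, for example, have its own choice of plant.
- **Separate facilities** are $J$ routes with no operations in common. Facility $j$ is given by an acyclic gozinto matrix in which every operation leads to the end product. Its route is the exploded bill of material: there is one step for each directed path from an operation to the end product, with unit costs scaled by the gozinto coefficients on the path. We write $f_j(S)$ for the least cost of serving $S$ in facility $j$ alone.
- **Serial lines** are separate facilities whose routes are paths. Their steps are called *stages*.

The *spread* $\kappa\ge1$ is the least number such that each coefficient $K_{vs}$, $c_{ps}$, $h_{ps}$ is at most $\kappa$ times its own value in any other period. We assume that $\kappa$ is finite. Costs are *stationary* if $\kappa=1$. The spread places no restriction on differences between operations or facilities.

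### 2.1 A Covering Formulation

Give each plan $\Pi$, for any subset of the orders, a weight $z_\Pi$, and define

$$LB=\min\Big\{\sum_\Pi \mathrm{cost}(\Pi)\,z_\Pi:\ \sum_{\Pi\text{ serves }t}z_\Pi\ge1\ \ \forall t\in N,\ \ z\ge0\Big\}.\tag{1}$$

For separate facilities, a plan splits into single-facility plans of the same total cost, so only those are needed in (1). Relaxing the demand constraints with multipliers $\pi_t$ decomposes the problem by facility and gives the Lagrangean bound

$$LD=\max_{\pi\ge0}\Big\{\pi(N)+\sum_{j=1}^J\min_{S\subseteq N}\big(f_j(S)-\pi(S)\big)\Big\},\tag{2}$$

where $\pi(S)=\sum_{t\in S}\pi_t$. An optimal dual solution of (1) makes every minimum in (2) zero. Hence $LB\le LD\le z^*$. We prove upper bounds on $z^*/LB$ and lower bounds on $z^*/LD$, so each result applies to both ratios.

### 2.2 Analysis of the Gap

Put $M=\lceil\sqrt{\log T}\rceil$ and $R=2^M$. Then $R^M\ge T$ and $M\le R/2$.

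**Theorem 1.** ***(Rounding property):*** *In any supply network, let $z$ be feasible for (1), with weighted setup cost $F$ and weighted production and holding cost $U$. Then some plan for $N$ costs at most*

$$(9M+2\ln\kappa+4)\,F+5U .$$

*It can be found deterministically in polynomial time from the instance and an explicit list of the plans with $z_\Pi>0$. In particular, $z^*=O(\sqrt{\log T}+\log\kappa)\,LB$.*

**Proof:** We select plans at random and then repair the orders that were missed.

*Types.* For $t\in N$ and $a=1,\dots,M$, let

$$W_a(t)=\frac FT+\sum_\Pi z_\Pi\cdot\big(\text{cost of the setups of }\Pi\text{ in the periods }(t-R^a,\,t]\big).$$

The *type* of $t$ is the sequence $\lfloor\log_R(T\,W_a(t)/F)\rfloor$, $a=1,\dots,M$. Since $1\le TW_a(t)/F\le T+1<R^{M+1}$, this is a nondecreasing sequence with entries in $\{0,\dots,M\}$. There are therefore at most $\binom{2M}{M}\le R^2$ types. Orders $t,t'$ of the same type satisfy

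$$W_a(t)\le R\,W_a(t')\qquad\text{for all }a.\tag{3}$$

*Good schedules.* Draw one of the plans serving $t$, with probability proportional to $z_\Pi$. Each probability is at most $z_\Pi$. Let $b_t$ be the expected unit cost of the resulting schedule of $t$. Then $\sum_t d_tb_t\le U$. Call a schedule for $t$ *good* if

- (i) its unit cost is at most $4b_t$, and
- (ii) for each $a=1,\dots,M$, the setups it needs in $(t-R^a,t]$ cost at most $4M\,W_a(t)$.

This is filtering in the manner of Lin and Vitter (1992). By Markov's inequality, (i) fails with probability at most $1/4$, and each of the $M$ conditions in (ii) fails with probability at most $1/(4M)$. The plans that give $t$ a good schedule thus have total weight at least $1/2$.

*Selection.* Let $\gamma=\lceil2\ln(2\kappa R^6)\rceil$. Select each plan independently with probability $\min\{1,\gamma z_\Pi\}$, and pay for all its setups. An order is *covered* if a selected plan gives it a good schedule. Then

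$$\Pr[t\text{ is not covered}]\le\exp(-\gamma/2)\le\frac1{2\kappa R^6}.\tag{4}$$

Fix a good schedule $\sigma_t$ for every order, taking it from a selected plan if $t$ is covered. Each covered order uses its own $\sigma_t$.

*Cells.* For $a=0,\dots,M$, the intervals of *level* $a$ are the sets $\{iR^a+1,\dots,(i+1)R^a\}$, $i\ge0$. A *cell* of level $a$ is a nonempty set consisting of all orders of one type in one such interval. Its *leader* is a member with least $b_t$, fixed in advance. A cell *fails* if its level is below $M$ and its leader is not covered.

*Repair.* Let $t$ be an uncovered order. Let $a$ be the lowest level at which the cell of $t$ does not fail, and let $r$ be the leader of that cell. The cell of level 0 is $\{t\}$, so $1\le a\le M$. We give $t$ the route of $\sigma_r$. A step that $\sigma_r$ performs in period $s$, with lag $\lambda=r-s$, is timed as follows.

- If $\lambda\ge R^a$, the step *stays* in period $s$.
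- Otherwise, let $q\in\{0,\dots,a-1\}$ be least with $\lambda<R^{q+1}$. The step *moves with index* $q$ to the first period of the level-$q$ interval containing $t$.

A step that stays has $s\le r-R^a$, so it precedes the level-$a$ interval containing $r$ and $t$. The intervals containing $t$ are nested, and $q$ is nondecreasing in $\lambda$. The new period is therefore a nondecreasing function of the old one, with values in $\{1,\dots,t\}$. So we have a schedule for $t$.

No lag more than doubles. A step that stays has new lag $t-s<\lambda+R^a\le2\lambda$. A step that moves with index $0$ has new lag $0$. A step that moves with index $q\ge1$ has new lag below $R^q\le\lambda$. By the definition of $\kappa$ and by (i), the new unit cost is at most

$$2\kappa\cdot4b_r\le8\kappa\, b_t.\tag{5}$$

*Setups for the repair.* If some step stays, then $R^a\le\lambda<T$, so $a<M$. In that case $r$ is covered, and the setup of the step has already been paid.

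Now consider the steps that move with index $q$. Let $C$ be the level-$q$ cell of $t$, and let $r_C$ be its leader. The cell $C$ fails, because $q<a$. In $\sigma_r$ these steps lie in $(r-R^{q+1},r]$. By (ii) and (3), their new setups cost at most

$$w(C)=4\kappa MR\;W_{q+1}(r_C).$$

All orders of $C$ lie in the same cells above level $q$. Hence all orders of $C$ that move steps with index $q$ have the same $a$ and the same $r$. They move the same steps to the same period. It therefore suffices to pay $w(C)$ once for each failed cell $C$.

Fix a type and a level $q<M$. There are at most $T$ such cells, and at most one in each level-$q$ interval. A period $s$ lies in $(r_C-R^{q+1},r_C]$ only if $r_C\in[s,s+R^{q+1})$, and this range meets at most $R+1$ intervals of level $q$. Summing over these cells,

$$\sum_C W_{q+1}(r_C)\le F+(R+1)F\le2RF.$$

Summing over all types and all levels below $M$ gives

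$$\sum_C w(C)\le R^2\cdot M\cdot4\kappa MR\cdot2RF\le2\kappa R^6F.\tag{6}$$

*Total cost.* By (i) and (5), the plan costs at most

$$\Psi=\sum_{\Pi\text{ selected}}(\text{setup cost of }\Pi)+\sum_{C\text{ fails}}w(C)+4U+\sum_{t\text{ not covered}}8\kappa\, d_tb_t .\tag{7}$$

By (4) and (6), $E[\Psi]\le\gamma F+F+4U+4U/R^6$. Also $\gamma+1\le 12M\ln2+2\ln\kappa+2\ln2+2\le9M+2\ln\kappa+4$. This proves the bound.

Finally, $\Psi$ is a constant plus a fixed linear combination of the indicators that a plan is selected and that an order is not covered. Its conditional expectations are therefore computable in polynomial time. Deciding the plans one at a time, without increasing the conditional expectation, makes the construction deterministic. □

The next result reduces a stationary facility to a serial line, for all sets of orders at once. For a set of periods $Y$, let $\delta_Y(t)$ be the distance from $t$ back to the last period of $Y$ not after $t$. For $S\ne\emptyset$, the single-stage lot-sizing cost is

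$$g_S(K,h)=\min_Y\Big\{K|Y|+h\sum_{t\in S}d_t\,\delta_Y(t)\Big\},$$

where $Y$ ranges over sets with $\min Y\le\min S$. Put $g_\emptyset=0$.

The grouping of operations in the proof is the one known from constant-demand theory (Roundy 1986; Federgruen, Queyranne and Zheng 1992; cf. Fujishige 1980). The doubling step follows Chrobak et al. (2008).

**Theorem 2.** ***(Serial equivalent):*** *For a facility $j$ with stationary costs, one can compute in polynomial time a stationary serial line with stage costs $(K_l,h_l)$, $l=1,\dots,L$, and total unit production cost $c$, whose cost function $\tilde f_j$ satisfies*

$$\varphi_j(S)\le f_j(S)\le\tilde f_j(S)\le4\varphi_j(S)\quad\text{for all }S,\qquad\text{where }\ \varphi_j(S)=c\sum_{t\in S}d_t+\sum_{l}g_S(K_l,h_l).$$

*Every plan of the line converts in polynomial time into a plan of the facility that costs no more.*

**Proof:** Let $V$ be the set of operations of the facility, and let $c=\sum_pc_p$. For $A\subseteq V$, let $H(A)$ be the sum of $h_p$ over the steps $p$ such that $p$, or a step downstream of $p$, has its label in $A$. This is a coverage function, so it is monotone and submodular. Both $c$ and $H(A)$ can be computed in polynomial time by summing over paths in the acyclic gozinto graph.

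Starting from $A_0=\emptyset$, choose $A_l\supsetneq A_{l-1}$ to minimize $\theta_l=h_l/K_l$, where

$$h_l=H(A_l)-H(A_{l-1}),\qquad K_l=\sum_{v\in A_l\setminus A_{l-1}}K_v .$$

Stop when $A_L=V$. Each choice takes polynomial time by submodular minimization (Grötschel, Lovász and Schrijver 1988). Since $A_{l+1}$ was a candidate when $A_l$ was chosen, $\theta_l\le\theta_{l+1}$. The line has stages $1,\dots,L$, with stage 1 furthest upstream.

*First inequality.* Put $h'_v=\theta_lK_v$ for $v\in A_l\setminus A_{l-1}$. For every $B\subseteq V$, submodularity and the choice of $A_l$ give

$$H(B)=\sum_l\big[H(B\cap A_l)-H(B\cap A_{l-1})\big]\ge\sum_l\big[H(A_{l-1}\cup(B\cap A_l))-H(A_{l-1})\big]\ge\sum_{v\in B}h'_v .$$

Take a plan for $S$ in the facility, and let $Y_v$ be the set of periods in which it sets up $v$. For an order $t$ and an integer $u\ge1$, let $B_u=\{v:\delta_{Y_v}(t)\ge u\}$. Every step counted in $H(B_u)$ has lag at least $u$. The unit holding cost of $t$ is therefore at least

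$$\sum_{u\ge1}H(B_u)\ge\sum_vh'_v\,\delta_{Y_v}(t).$$

So the plan costs at least $c\sum_{t\in S}d_t+\sum_vg_S(K_v,h'_v)$. This equals $\varphi_j(S)$, because $g_S(K,\theta K)=K\,g_S(1,\theta)$.

*Second inequality.* Take a plan of the line. For $l=L-1,\dots,1$, postpone each setup of stage $l$ to the first setup period of stage $l+1$ that is not earlier. The schedules remain valid and the cost does not rise. The sets of setup periods now satisfy $Y_1\subseteq\dots\subseteq Y_L$.

For a step $p$ of the facility, let $l(p)$ be the least $l$ such that $p$ is counted in $H(A_l)$. For each order, perform $p$ in the period of that order's stage $l(p)$. This rule describes the facility's plan without listing the exploded bill of material. It respects precedence, since $l(p)$ does not decrease downstream.

The steps with $l(p)=l$ have total holding rate $h_l$, so holding costs are unchanged. If the label of $p$ lies in $A_l\setminus A_{l-1}$, then $l(p)\le l$, so this operation is needed only in periods of $Y_l$. Setups therefore cost at most $\sum_lK_l|Y_l|$.

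*Third inequality.* Let $S\neq\emptyset$. Let $\omega(i)$ be the least value of $\sum_{t\in S}d_t\delta_Y(t)$ with $|Y|\le i$, attained by a set $X_i$. Let $i_l$ be the smallest positive integer minimizing $i+\theta_l\,\omega(i)$. Then $g_S(K_l,h_l)=K_li_l+h_l\,\omega(i_l)$. If $i_{l+1}<i_l$, we would have

$$i_l-i_{l+1}<\theta_l\big(\omega(i_{l+1})-\omega(i_l)\big)\le\theta_{l+1}\big(\omega(i_{l+1})-\omega(i_l)\big),$$

contradicting the choice of $i_{l+1}$. Hence $i_1\le\dots\le i_L$.

Let $Y_l$ be the union of $X_1,X_2,X_4,\dots,X_{2^{\lceil\log i_l\rceil}}$. These sets are nested and $|Y_l|<4i_l$. Let each order use, at stage $l$, the last period of $Y_l$ not after it. This is a valid plan, and its holding cost at stage $l$ is at most $h_l\,\omega(i_l)$. Its total cost is at most $4\varphi_j(S)$. □

**Corollary 1.** *For $J$ separate facilities with stationary costs, $z^*\le\min\{4J,\ 9M+4\}\,LB$.*

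**Proof:** The second bound is Theorem 1. For the first, take an optimal solution of (1) that uses single-facility plans. Let $S_j$ be the set of orders receiving weight at least $1/J$ from facility $j$. The sets $S_j$ cover $N$.

The facility location formulation of single-stage uncapacitated lot sizing has an integral optimum (Krarup and Bilde 1977). Hence $g_S\le\sum_iy_i\,g_{S^i}$ whenever sets $S^i$ with weights $y_i\ge0$ cover $S$ fractionally. The same then holds for $\varphi_j$. By Theorem 2, $f_j(S_j)\le4\varphi_j(S_j)$, which is at most $4J$ times the weighted cost of the plans of facility $j$. Summing over $j$ gives the bound. □

## 3. Solution Method

To apply Theorem 1 we need a good solution of (1). The pricing problem asks which orders a line should accept at given prices. An order's value depends on its cost over all stages, so we add a rounded unit cost to the state of Zangwill's (1969) recursion.

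**Theorem 3.** *There is a deterministic polynomial-time algorithm that finds a plan for $N$ of cost at most*

(i) *$3(9M+2\ln\kappa+4)\,z^*$ for serial lines with spread $\kappa$;*

(ii) *$12(9M+4)\,z^*$ for separate facilities with arbitrary gozinto structures and stationary costs.*

**Proof:** By Theorem 2, part (ii) follows from part (i). For (i), scale the costs to integers.

Represent a line with $L$ stages by a grid with nodes $(l,s)$, where $0\le l\le L$ and $1\le s\le T$. The production arc $(l-1,s)\to(l,s)$ has fixed charge $K_{ls}$ and length $c_{ls}$. The inventory arc $(l,s)\to(l,s+1)$ has length $\bar h_{ls}=\sum_{1\le i\le l}h_{is}$. A schedule for $t$ is a path from $(0,1)$ to $(L,t)$, and its unit cost is the length of the path.

Once the setups are fixed, all orders may follow one shortest path tree. So every $S$ has an optimal plan that is a tree. At a node of this tree with $l<L$, the orders reached through the production arc all precede those reached through the inventory arc. Otherwise two paths that separate at this node would meet again in the grid.

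Let $\eta=1/(L+T)$. Write $\langle x\rangle$ for the least element of $\{0\}\cup\{(1+\eta)^i:i=0,1,\dots\}$ that is at least $x$. Round the accumulated length of a path in this way after every arc. A path has at most $L+T$ arcs, and every nonzero length is at least 1. Rounding therefore increases its length by a factor of at most $(1+\eta)^{L+T}<3$. Only polynomially many rounded values occur.

Given prices $\pi$, let $\Phi(l,s,I,x)$ be the best net revenue from the orders in an interval $I$, supplied from node $(l,s)$ at accumulated length $x$. Put $\Phi(l,T+1,I,x)=0$ and

$$\Phi(L,s,I,x)=\mathbf 1[s\in I\cap N]\,(\pi_s-d_sx)^++\Phi(L,s+1,I,\langle x+\bar h_{Ls}\rangle).$$

For $l<L$, put

$$\Phi(l,s,I,x)=\max_{I',I''}\Big\{\big(\Phi(l+1,s,I',\langle x+c_{l+1,s}\rangle)-K_{l+1,s}\big)^++\Phi(l,s+1,I'',\langle x+\bar h_{ls}\rangle)\Big\},$$

where $I$ is split into an initial part $I'$ and the remainder $I''$, either of which may be empty.

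Each way of making the choices in this recursion defines a plan and a *nominal cost* that is at least its true cost. The value $\Phi(0,1,\{1,\dots,T\},0)$ is exactly the largest revenue minus nominal cost in this family, and it is computed in polynomial time. By the tree property, the family contains for every $S$ a plan of nominal cost at most $3f_j(S)$.

Restrict (1) to these families and use nominal costs. The resulting program has value at most $3LB$, and the recursion is an exact separation oracle for its dual. By the polynomial equivalence of separation and optimization (Grötschel, Lovász and Schrijver 1988), we obtain in polynomial time an optimal primal solution of polynomial support. Its true costs satisfy $F+U\le3LB\le3z^*$. Theorem 1 completes the proof. □

### 3.1 Managerial Insights from the Bounds

The dual of (1) assigns a price to each order so that no group $S$ pays more than its stand-alone cost $f(S)$. For one single-stage facility, such prices can recover the full cost (van den Heuvel, Borm and Hamers 2007). By Theorem 1, they recover a fraction $\Omega(1/\sqrt{\log T})$ of the cost in every stationary supply network. Section 4 shows that no larger order of magnitude can be guaranteed.

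For separate facilities with stationary costs, the dependence on the horizon is caused by lumpy demand. It disappears when the demands of all periods are comparable.

**Theorem 4.** *Consider separate facilities with spread $\kappa$ whose setup costs do not vary over time. If $0<d\le d_t\le\Delta d$ for every period $t$, then $z^*\le(8+\ln(\kappa\Delta))\,LB$.*

**Proof:** Lower every demand to $d$, and every cost coefficient to its minimum over time. This gives a stationary instance and does not increase $LB$.

In the lowered instance, packing the orders of $S$ into consecutive periods does not increase $g_S$. Repeating the resulting solution $\lceil T/|S|\rceil\le 2T/|S|$ times serves the whole horizon. Hence $\varphi_j(S)\ge\varphi_j(N)\,|S|/(2T)$. In any solution of (1), the weighted number of orders served is at least $T$. So $\min_j\varphi_j(N)\le2LB$. By Theorem 2, some plan $\Pi_0$ for $N$ has lowered cost at most $8LB$.

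In the original instance, select each plan of an optimal solution of (1) independently with probability $\min\{1,z_\Pi\ln(\kappa\Delta)\}$. An order is missed with probability at most $1/(\kappa\Delta)$. Give each missed order its schedule from $\Pi_0$. The setups of $\Pi_0$ cost the same in both instances, and its other costs are at most $\kappa\Delta$ times their lowered values. The missed orders thus cost at most $8LB$ in expectation. □

### 3.2 The Rounding Algorithm

The algorithm of Theorem 3 can be summarized as follows.

Step 1: In case (ii), replace each facility by its serial equivalent.

Step 2: Solve the restricted form of (1), using $\Phi$ for pricing.

Step 3: Compute the types, good schedules, cells and leaders.

Step 4: Select plans one at a time, without increasing the conditional expectation of (7).

Step 5: Repair the uncovered orders. In case (ii), convert the plan of each line into a plan of its facility.

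## 4. Worst-Case Instances

With stationary costs, a line cannot be made expensive in chosen periods. It can respond only to the spacing and sizes of its orders. The following construction uses one stage to test the spacing at one time scale.

Let $A_1,\dots,A_J$ and $B_1,\dots,B_n$ be subsets of $m$ *coordinates* $\{0,\dots,m-1\}$. Say that $j$ *suits* $i$ if $A_j\cap B_i=\emptyset$. Assume that every $i$ is suited by some $j$. Let $\tau$ be the least number of indices $j$ that together suit every $i$.

**Lemma 1.** *There are a number $Q>0$ and an instance with $J$ stationary serial lines, demands in $\{0,1\}$ and horizon $T=n(4mnJ)^{4m}$, with the following properties. Line $j$ has $|A_j|+1$ stages. The orders form $n$ blocks, and line $j$ can serve all the blocks that it suits at total cost at most $2Q$. Moreover, $\tau Q\le z^*\le2\tau Q$. The instance can be built in time polynomial in $T$.*

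**Proof:** Put $\mu=4mnJ$, $\rho=\mu^2$ and $Q=2mn\rho^m$. Number the periods from 0. Block $i$ occupies the periods $(i-1)\rho^{2m}+x$, where $0\le x<\rho^{2m}$. Write $x$ in base $\rho$, with digits $x_0,\dots,x_{2m-1}$ starting from the least significant. The period has demand 1 if

$$x_{2a}=0\ \text{ for all }a\in B_i\qquad\text{and}\qquad x_{2a+1}=0\ \text{ for all }a\notin B_i,$$

and has demand 0 otherwise. Each block has $\rho^m$ orders.

For each coordinate $a$, cut the horizon into consecutive *$a$-intervals* of length $\rho^{2a+1}$. Counting free digits gives two facts.

- If $a\notin B_i$, the orders of block $i$ occupy exactly $\rho^{m-a-1}$ of the $a$-intervals.
- If $a\in B_i$, each $a$-interval contains at most $\rho^a$ orders of block $i$.

Production costs are zero. The first stage of line $j$ has setup cost $Q$ and no holding cost. It is followed by one stage for each $a\in A_j$, in decreasing order of $a$, with

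$$K_a=\rho^{a+1},\qquad h_a=\rho^{-(2a+1)}.$$

To serve the blocks that $j$ suits, perform the first stage in period 0. Perform stage $a$ of each order at the start of its $a$-interval. This respects precedence. For one block and one stage $a$, the setups cost $\rho^m$ and holding costs at most $\rho^m$. The total is at most $Q+2mn\rho^m=2Q$. It follows that $z^*\le2\tau Q$.

A plan that uses at least $\tau$ lines costs at least $\tau Q$. If a plan uses fewer, some block $i$ is suited by none of them. Each order of that block then passes through some stage $a\in B_i$. Assign the order to its setup at one such stage.

Consider the orders assigned to one setup. Those with lag below $\mu\rho^{2a+1}$ lie in at most $\mu+1\le2\mu$ of the $a$-intervals, so there are at most $2\mu\rho^a$ of them. Sharing the setup cost $\mu^2\rho^a$ among them charges each at least $\mu/2$. Each remaining order pays at least $\mu$ in holding cost at this stage. The plan therefore costs at least $\rho^m\mu/2=JQ\ge\tau Q$. □

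**Theorem 5.** ***(Order of the gap):*** *For separate facilities, the largest possible values of $z^*/LB$ and of $z^*/LD$ are*

(i) *$\Theta(\min\{J,\sqrt{\log T}\})$ over stationary instances with $J$ facilities and $T$ periods;*

(ii) *$\Theta(\min\{\log T,\ \sqrt{\log T}+\log\kappa\})$ over instances with $T$ periods, spread at most $\kappa$, and any number of facilities.*

*The lower bounds hold for two-stage lines with demands in $\{0,1\}$.*

**Proof:** The upper bounds follow from Corollary 1, Theorem 1, and the set covering bound $z^*\le(1+\ln T)LB$ of Chvátal (1979).

For the lower bound in (i), take $m\ge2$. Let the sets $A_j$ be the $m$ singletons, and let the sets $B_i$ be all subsets of size $\lfloor m/2\rfloor$. Any $\lfloor m/2\rfloor$ lines all fail to suit the block formed by their own coordinates, so $\tau>m/2$.

Give each line the weight $y=1/\lceil m/2\rceil\le1$, and let $S_j$ be the set of orders in the blocks that it suits. Every order receives total weight 1. Each minimum in (2) is at most $y\,(f_j(S_j)-\pi(S_j))$, because both $\emptyset$ and $S_j$ are candidates. Hence

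$$LD\le y\sum_jf_j(S_j)\le4Q,\qquad\text{and so}\qquad z^*/LD\ge m/8.$$

Since $n\le2^m$, the logarithm of the horizon is at most $m+4m(2+2\log m+m)\le13m^2$. Given $J$ and $T$, choose $m=\min\{J,\lfloor\sqrt{(\log T)/13}\rfloor\}$. Then add empty periods and duplicate lines as needed. If $m<2$, the trivial ratio 1 suffices.

For (ii), it remains to obtain a ratio $\Omega(\min\{\log T,\log\kappa\})$. Use the same sets, but let block $i$ be one unit order in period $i$. The first stage of each line has setup cost $Q=2n$ and no other cost. The second stage has setup cost 1 and holding cost $\kappa$. Its production cost in period $i$ is 1 if the line suits $i$, and $\kappa$ otherwise.

A line again serves the orders that it suits for at most $2Q$. An order placed on an unsuitable line costs at least $\kappa$. If $\kappa\ge mQ$, it follows that $z^*\ge\tau Q$, and so $z^*/LD\ge m/8$ as before. The construction needs only $T\ge2^m$ and $\kappa\ge m2^{m+1}$. □

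We now show that no efficient method improves the exponent $1/2$. We use the following theorem of Sachdeva and Saket (2011). For fixed $k\ge4$ and $\delta>0$, it is NP-hard to approximate the minimum size of a vertex cover of a $k$-uniform $k$-partite hypergraph, given with its partition, within $k/2-1+1/(2k)-\delta$. Their instances have vertex weights of polynomially bounded ratio. These are removed, at an arbitrarily small loss, by rounding them and replacing each vertex by a proportional number of twins.

The covering problem of Lemma 1 is a form of DNF minimization, for which Khot and Saket (2008) proved hardness nearly linear in the number of variables. The first part of the next proof is a short derivation of the version that we need.

**Theorem 6.** ***(Optimality of the exponent):*** *Fix $0<\varepsilon<1/2$. Unless every problem in NP can be solved in deterministic quasi-polynomial time, no polynomial-time algorithm approximates $z^*$ within $(\log T)^{1/2-\varepsilon}$. This holds for serial lines with stationary costs and demands in $\{0,1\}$, when the numbers of lines and stages are part of the input.*

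**Proof:** Fix an integer $k$ with $k^{2\varepsilon}\ge8$. Then $k\ge8$, so it is NP-hard to estimate the vertex cover number $\tau(G)$ of a $k$-uniform $k$-partite hypergraph $G$ within $k/4$. Let $G$ have at least one edge and vertex set $X$. Name its vertices by distinct strings of $b=\lceil\log|X|\rceil$ bits. List each edge in the order of the parts.

*A product hypergraph.* Put $G^1=G$. The hypergraph $G^r$ has vertex set $X^r$. To form an edge, choose an edge $(v_1,\dots,v_k)$ of $G$ and edges $E_1,\dots,E_k$ of $G^{r-1}$, and take $\bigcup_i\{v_i\}\times E_i$. We claim that

$$\tau(G^r)=\tau(G)^r.\tag{8}$$

The $r$-th Cartesian power of a cover of $G$ covers $G^r$. Conversely, let $Z$ cover $G^r$. Call $v\in X$ *full* if $\{x:(v,x)\in Z\}$ covers $G^{r-1}$. If some edge of $G$ had no full vertex, we could choose each $E_i$ so that the resulting edge avoids $Z$. The full vertices therefore cover $G$, and $|Z|\ge\tau(G)\tau(G^{r-1})$. This proves (8) by induction.

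*Coordinates.* Unrolling the definition, an edge of $G^r$ is described by an array $e(w)\in X$, indexed by the nonempty words $w$ of length at most $r$ over $\{1,\dots,k\}$. The array must make $(e(w1),\dots,e(wk))$ an edge of $G$ for every word $w$ of length below $r$, including the empty word. Let $x=(x_1,\dots,x_r)$, with $x_q$ in part $i_q$. Then $x$ lies in this edge exactly when $e(i_1\cdots i_q)=x_q$ for all $q$.

Take as coordinates the triples $(w,u,\beta)$, where $w$ is an index of the array, $1\le u\le b$, and $\beta\in\{0,1\}$. Define

$$A_x=\{(i_1\cdots i_q,\ u,\ \text{bit }u\text{ of }x_q):\ 1\le q\le r,\ 1\le u\le b\},$$

$$B_e=\{(w,u,\beta):\ \beta\ne\text{bit }u\text{ of }e(w)\}.$$

Then $A_x\cap B_e=\emptyset$ exactly when $x$ lies in the edge $e$. So the number $\tau$ of Lemma 1 equals $\tau(G)^r$.

*The reduction.* We have $m\le4bk^r$, $\log n\le bk^{r+1}$ and $\log J\le br$. Lemma 1 therefore gives an instance with

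$$\log T\le C\,b^2k^{2r},$$

where $C\ge1$ depends only on $k$. Choose $r=\lceil\log(2b\sqrt C)\rceil$. Then $k^r=b^{O(1)}$, so the instance is built in time quasi-polynomial in the size of $G$.

Suppose that an algorithm returns a value $\hat z$ with $z^*\le\hat z\le\alpha z^*$, where

$$\alpha=(\log T)^{1/2-\varepsilon}\le b\sqrt C\;k^{r(1-2\varepsilon)}.$$

By Lemma 1, $\tau(G)^r\le\hat z/Q\le2\alpha\,\tau(G)^r$. Thus $(\hat z/Q)^{1/r}$ estimates $\tau(G)$ within

$$(2\alpha)^{1/r}\le2k^{1-2\varepsilon}\le k/4 .$$

This solves an NP-hard problem in quasi-polynomial time. □

We close with four observations on the scope of these results.

1. The difficulty comes from facility selection. Each line in Theorem 6 can be planned exactly in polynomial time once its orders are known.
2. The results concern orders of growth. We have not optimized the constants, and for horizons of practical length $1+\ln T$ is smaller than the bound of Theorem 1.
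3. The gap is determined up to a constant factor, while for approximation only the exponent $1/2$ is determined. The hardness proof needs a growing number of stages. For routes that share operations we bound the gap but give no polynomial algorithm.
4. The results concern the uncapacitated product subproblem. Capacity prices can be added to the production costs of serial lines, and Theorem 3(i) then applies with the spread of the priced costs. We claim no guarantee for the capacitated multi-product problem itself.

## References

Bosman, T. and N. Olver (2020), "Improved Approximation Algorithms for Inventory Problems," *Proceedings of IPCO*; arXiv:1912.00101.

Chrobak, M., C. Kenyon, J. Noga and N.E. Young (2008), "Incremental Medians via Online Bidding," *Algorithmica*, 50, 455-478.

Chvátal, V. (1979), "A Greedy Heuristic for the Set-Covering Problem," *Mathematics of Operations Research*, 4, 233-235.

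Federgruen, A., M. Queyranne and Y.-S. Zheng (1992), "Simple Power-of-Two Policies Are Close to Optimal in a General Class of Production/Distribution Networks with General Joint Setup Costs," *Mathematics of Operations Research*, 17, 951-963.

Fujishige, S. (1980), "Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector," *Mathematics of Operations Research*, 5, 186-196.

Grötschel, M., L. Lovász and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

Hochbaum, D.S. (1982), "Heuristics for the Fixed Cost Median Problem," *Mathematical Programming*, 22, 148-162.

Khot, S. and R. Saket (2008), "Hardness of Minimizing and Learning DNF Expressions," *Proceedings of FOCS*, 231-240.

Krarup, J. and O. Bilde (1977), "Plant Location, Set Covering and Economic Lot Size: An O(mn)-Algorithm for Structured Problems," in *Numerische Methoden bei Optimierungsaufgaben*, Band 3, Birkhäuser, Basel, 155-180.

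Levi, R., R.O. Roundy and D.B. Shmoys (2006), "Primal-Dual Algorithms for Deterministic Inventory Problems," *Mathematics of Operations Research*, 31, 267-284.

Lin, J.-H. and J.S. Vitter (1992), "ε-Approximations with Minimum Packing Constraint Violation," *Proceedings of STOC*, 771-782.

Nagarajan, V. and C. Shi (2016), "Approximation Algorithms for Inventory Problems with Submodular or Routing Costs," *Mathematical Programming*, 160, 225-244.

Roundy, R. (1986), "A 98%-Effective Lot-Sizing Rule for a Multi-Product, Multi-Stage Production/Inventory System," *Mathematics of Operations Research*, 11, 699-727.

Sachdeva, S. and R. Saket (2011), "Nearly Optimal NP-Hardness of Vertex Cover on k-Uniform k-Partite Hypergraphs," *Proceedings of APPROX*; arXiv:1105.4175.

van den Heuvel, W., P. Borm and H. Hamers (2007), "Economic Lot-Sizing Games," *European Journal of Operational Research*, 176, 1117-1130.

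Wu, S.D. and H. Golbasi (1998), "A Multicommodity Flow Model for Manufacturing Planning over Alternative Facilities," IMSE Technical Report 98T-004, Lehigh University.

Wu, S.D. and H. Golbasi (2004), "Multi-Item, Multi-Facility Supply Chain Planning: Models, Complexities, and Algorithms," *Computational Optimization and Applications*, 28, 325-356.

Zangwill, W.I. (1969), "A Backlogging Model and a Multi-Echelon Model of a Dynamic Economic Lot Size Production System: A Network Approach," *Management Science*, 15, 506-527.
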